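\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\pagestyle{headings}
\title{Class-Duals on Almost All Graphs:\\
Sublinear Models Count Triangles with Either Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Class-Duals on Almost All Graphs}
\institute{}
\maketitle

\begin{abstract}
We construct sublinear models that have a class-dual on almost all graphs,
although their decisions are asymptotically independent of the number of edges.
One weight graph of order $n$ approximates the signed triangle count of almost
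every graph on $n$ vertices, and its negative approximates the negated count.
The order is optimal up to a factor $\log^{3/2} n$.
\end{abstract}

\section{Introduction}

A sublinear function $f(X)=W\cdot X+b$ scores a graph $X$ by its best alignment
with a weight graph $W$, and calls $X$ positive if $f(X)\ge0$ \cite{JainSub}. A
class-dual of $f$ is a sublinear function that makes the opposite decisions.
Jain \cite{JainFF,JainProof} showed that almost no sublinear function has a
class-dual on the space of real-weighted graphs. There, ``almost'' refers to
the models. We ask what happens when it refers to the inputs: \emph{can a model
have a class-dual on almost all graphs?}

Let $X$ be uniformly distributed on the simple graphs with vertex set
$\{1,\dots,n\}$. We call two sequences $f_n,f_n'$ of sublinear functions
\emph{asymptotic class-duals} if they put $X$ in opposite classes with
probability tending to one. Thresholds on the number of edges are trivial
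examples, because they are linear. One might expect no others, since a maximum
over alignments is suited to detecting a pattern, and its dual would have to
detect that the pattern is absent.

There are others. Write $x_{ij}=1$ for an edge and $x_{ij}=-1$ for a non-edge,
and consider the signed triangle count
\[
T(X)=T(x)=\binom n3^{-1/2}\sum_{i<j<k}x_{ij}x_{jk}x_{ik}.
\]
It is asymptotically standard normal and asymptotically independent of the
number of edges \cite{Janson}.

\begin{theorem}\label{thm:main}
There are weight graphs $W_n$ of order $n$ and biases $b_n,b_n'$ such that
\[
W_n\cdot X+b_n-T(X)\to0
\qquad\text{and}\qquad
(-W_n)\cdot X+b_n'+T(X)\to0
\]
in probability. Hence $W_n\cdot X+b_n-s$ and $(-W_n)\cdot X+b_n'+s$ are
asymptotic class-duals for every $s\in\R$.
\end{theorem}

Adding a constant to all edge weights gives the same result for every linear
combination of $T$ and the standardized number of edges. After a small
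perturbation, the weight graphs are regular and the biases are non-zero, so the
models are among those that have no exact class-dual by \cite{JainProof}.
Geometrically, $W\cdot X+(-W)\cdot X$ measures the width of the convex hull of
the representations of $W$. The hull for $W_n$ resembles a Reuleaux triangle:
its support function varies, but its width is nearly constant in almost all
directions $x$.

Both parts of the next result show that small weight graphs behave differently.

\begin{theorem}\label{thm:small}
Let $f_n$ be sublinear functions with weight graphs of order $k=k_n$.
\begin{enumerate}
\item[(a)] If $k=o(n/\log^{3/2}n)$, then for each $s\in\R$ the probability that
exactly one of $f_n(X)\ge0$ and $T(X)\ge s$ holds has a positive lower limit.
\item[(b)] If $k=o((n/\log n)^{1/4})$, then all sublinear functions $f_n'$ with
weight graphs of order at most $n$ satisfy
\[
\P(f_n\ge0,\ f_n'\ge0)\ \ge\ \P(f_n\ge0)\,\P(f_n'\ge0)-o(1).
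\]
So $f_n'$ is not an asymptotic class-dual of $f_n$ if $\P(f_n\ge0)$ stays away
from $0$ and $1$.
\end{enumerate}
\end{theorem}

We do not classify all models with an asymptotic class-dual. In particular, we
leave open whether a signed count other than those of edges and triangles can
be realized with both signs at order $n$.

The weight graph in Theorem~\ref{thm:main} has two parts. The first is a Gram
matrix with many small eigenvalues. Its partition function over all alignments
is close to an exponential of $T$. The second is a sparse random signed graph
with large weights. It discards all but a pseudo-random set of alignments, so
that the best remaining score tracks the logarithm of the partition function.

Several ideas come from earlier work. Cycle expansions of partition functions
go back to Aizenman, Lebowitz and Ruelle \cite{ALR}, and
Lemma~\ref{lem:L} is a form of small subgraph conditioning
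\cite{RW,Banerjee}. Signed triangles are used as a test statistic in
\cite{BDER}. Thinning by random constraints is due to Valiant and Vazirani
\cite{VV}, and Ermon et al.\ \cite{Ermon} use it to turn maximization into
summation. Second moments for spanning subgraphs were studied by Riordan
\cite{Riordan}. The closest approximation results that we know use
$e^{O(\sqrt d)}$ random constraints in dimension $d$ to approximate majority
\cite{OW} or a Gaussian ball \cite{DNS}. Those targets are convex and the
constraints are drawn independently. Here the target is a cubic threshold, and
all constraints must be permutations of one vector.

Section~2 fixes notation and describes the construction. Section~3 contains the
estimates. The two theorems are proved at the end.

\section{Preliminaries}

Let $\cE$ be the set of the $d=\binom n2$ pairs of vertices, and let $\cG$ be
the symmetric group, acting on vertices and on pairs. For a weight graph $W$
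with matrix $(w_{ij})\in\R^{n\times n}$, the product $W\cdot X$ is the largest
inner product of the adjacency matrix of $X$ with a vertex-permuted copy of
that matrix. Put $w_e=(w_{ij}+w_{ji})/2$ for $e=\{i,j\}$. Then
\[
W\cdot X=F_w(x)+\sum_e w_e,
\qquad
F_w(x)=\max_{\gamma\in\cG}\sum_e w_{\gamma e}\,x_e .
\]
We may therefore work with $F_w$ and a uniform $x\in\{\pm1\}^{\cE}$. A weight
graph of order $k<n$ is padded with zeros. The formula for $T$ is also used for
real vectors. Logarithms are natural, $n$ is large, and ``whp'' means with
probability tending to one.

Besides standard concentration inequalities and central limit theorems, we use
four published results. Put $\phi(y)=e^{-y}$ for $y\ge0$ and $\phi(y)=0$
otherwise.
\begin{enumerate}
\item[(F1)] For uniform $\rho\in\cG$ and functions $g_i\ge0$ on the vertices,
$\E\prod_i g_i(\rho i)\le\prod_i\bigl(\frac1n\sum_j g_i(j)^2\bigr)^{1/2}$
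\cite{CLL}.
\item[(F2)] There are continuous integrable functions $g_-\le\phi\le g_+$ with
compactly supported Fourier transforms and $\int(g_+-g_-)$ arbitrarily small
\cite{GV}.
\item[(F3)] Let $A$ be an intersection of at most $e^B$ half-spaces, $B\ge1$.
Flipping each sign of a uniform $x$ independently with probability $\eta$
changes membership in $A$ with probability $O(\sqrt{\eta B})$
\cite[Cor.~4]{Kane}.
\item[(F4)] Say that $x$ \emph{forces} a set $A$ on $I\subseteq\cE$ if $A$
contains every sign vector that agrees with $x$ on $I$. For independent uniform
$x,x'$, the probability that $x$ forces $A$ and $x'$ forces $A'$ on some
disjoint sets is at most $\P(x\in A\cap A')$ \cite{KSS}.
\end{enumerate}

\paragraph{The Gram matrix.}
Fix an integer $r\ge1$ and $0<\theta<1/4$. Implied constants may depend on
these and on other fixed parameters. Choose $\sigma_1,\dots,\sigma_n\in\R^r$ so
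that each element of $\{\pm1\}^r$ occurs $\lfloor n/2^r\rfloor$ times and the
remaining vectors are zero. Then $\sum\sigma_i=0$ and
$\sum\sigma_i\sigma_i^T=n'I$, where $n-2^r<n'\le n$. Put
\[
u_{ij}=\frac{\theta}{\sqrt n}\,\sigma_i^T\sigma_j,\qquad
V=\sum_e u_e^2\sim\frac{\theta^2rn}{2},\qquad
L(x)=\frac1{n!}\sum_{\gamma\in\cG}\prod_e(1+u_{\gamma e}x_e).
\]
Note that $u_e=O(n^{-1/2})$. For $\rho\in\cG$ let
\[
D_\rho=\sum_e u_eu_{\rho e},\qquad P_\rho=\prod_e(1+u_eu_{\rho e}).
\]
Finally, set
\[
\lambda=\frac{r\theta^3}{\sqrt6},\qquad
\psi(y)=e^{\lambda y-\lambda^2/2},\qquad
\Sigma=\exp\Bigl(\frac{r^2}{2}\sum_{j\ge3}\frac{\theta^{2j}}{j}\Bigr).
\]

\paragraph{The random constraints.}
Let
\[
M=\Bigl\lfloor\frac{\log n!-V/2}{\log2}\Bigr\rfloor,\qquad
\kappa=\frac Md\le\frac{3\log n}{n},\qquad
\tau=\log\frac{n!}{\sqrt{2\pi V}}.
\]
Independently of $x$, draw a uniform $M$-element set $S\subseteq\cE$ and
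independent uniform signs $h_e$, $e\in S$. Put $v_e=h_e$ on $S$ and $v_e=u_e$
elsewhere. Define
\[
\ell_\gamma=\sum_e\log(1+v_{\gamma e}x_e),\qquad
\cA_t=\{\gamma\in\cG:\ell_\gamma\ge\tau+t\},\qquad Y_t=|\cA_t|.
\]
Thus $\ell_\gamma=-\infty$ unless the alignment $\gamma$ matches all $M$ signs.
The other terms are affine in $x$, because
\begin{equation}\label{eq:affine}
\log(1+u_ey)=y\artanh u_e+\tfrac12\log(1-u_e^2)\qquad(y=\pm1).
\end{equation}
Relabeling $x$ shows that $(\ell_\gamma,\ell_{\gamma'})$ has the law of
$(\ell_{\id},\ell_\rho)$ with $\rho=\gamma'\gamma^{-1}$.

Let $\nu=\nu(\rho,S)$ be the number of cycles of $\rho$ on $\cE$ that lie
entirely in $S$. Since $\P(I\subseteq S)\le\kappa^{|I|}$ for every $I$,
expanding a product over the cycles $C$ gives
\begin{equation}\label{eq:cycles}
\E_S(1+\beta)^\nu\le\exp\Bigl(\beta\sum_C\kappa^{|C|}\Bigr)\qquad(\beta\ge0).
\end{equation}

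\section{Auxiliary Results}

The first two lemmas are general. Lemmas~\ref{lem:gram} and \ref{lem:L} relate
$L$ to $T$, and Lemmas~\ref{lem:close}--\ref{lem:count} relate $Y_t$ to $L$.
Lemma~\ref{lem:margin} is needed only for Theorem~\ref{thm:small}.

\begin{lemma}\label{lem:couple}
Let $(x_e,x_e')$, $e\in\cE$, be independent pairs of signs. Suppose that $x$ is
uniform and $\P(x_e\ne x_e')\le Cn^{-1/2}$ for all $e$. With $m=\E x'$,
\[
\E\bigl(T(x')-T(x)-T(m)\bigr)^2=O_C(n^{-1/2}).
\]
\end{lemma}

\proof
We have $m_e=O(n^{-1/2})$. Put $z=x'-m$ and expand $T(m+z)$. The part linear in
$z$ has $O(n^2)$ orthogonal monomials with coefficients $O(n^{-3/2})$. The
quadratic part has $O(n^3)$ orthogonal monomials with coefficients $O(n^{-2})$.
Both have second moment $O(1/n)$. In $T(z)-T(x)$ the contributions of different
triangles are orthogonal, because $z_e$ and $x_e$ are centered. Before
normalization each has second moment $O(n^{-1/2})$, since
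$\E(z_e-x_e)^2=O(n^{-1/2})$.
\qed

\begin{lemma}\label{lem:local}
Let $k\in\{1,2\}$. Let $\xi=\xi^{(n)}$ be a sum of independent random vectors
in $\R^k$, each within a uniform distance $o(1)$ of its mean. Suppose that
$\xi$ has covariance matrix $V(I+o(1))$. Then
\[
(2\pi V)^{k/2}\,\E\prod_{i\le k}\phi(\xi_i)\le1+o(1).
\]
If $k=1$ and $\E\xi=o(\sqrt V)$, the left side tends to $1$.
\end{lemma}

\proof
By Taylor expansion, the characteristic function of $\xi-\E\xi$ is
$\exp(-\frac12V|\omega|^2(1+o(1)))$, uniformly for $\omega$ in a compact set.
Let $g$ be continuous and integrable with compactly supported Fourier
transform. Fourier inversion, the substitution $\omega\mapsto\omega/\sqrt V$
and dominated convergence give
\[
(2\pi V)^{k/2}\,\E g(\xi)=e^{-|\E\xi|^2/(2V)}\int g+o(1).
\]
Apply this to $\prod_i g_+(y_i)$ and, for $k=1$, to $g_-$, with $g_\pm$ as in
(F2). The claim follows from $\int\phi=1$.
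\qed

\medskip
Lemma~\ref{lem:local} holds for every sequence. Its error terms are therefore
uniform over any family that satisfies the hypotheses uniformly.

\begin{lemma}\label{lem:gram}
Let $\rho\in\cG$ be uniform.
\begin{enumerate}
\item[(i)] $D_\rho\ge-\theta^2r^2/2$ and $\E e^{8D_\rho}=O(1)$.
\item[(ii)] $\E e^{cD_{\rho^2}}=O(1)$ for some constant $c>0$.
\item[(iii)] $P_\rho$ converges in law to a variable of mean $\Sigma$, and
$\E P_\rho\to\Sigma$.
\end{enumerate}
\end{lemma}

\proof
Let $G_\rho=n^{-1/2}\sum_i\sigma_i\sigma_{\rho i}^T$. With the Frobenius norm,
\begin{equation}\label{eq:D}
D_\rho=\frac{\theta^2}{2}\Bigl(\|G_\rho\|^2
-\frac1n\sum_i|\sigma_i|^2|\sigma_{\rho i}|^2\Bigr).
\end{equation}
This gives the lower bound in (i). For $a\in\R^r$ we have
$\frac1n\sum_je^{a^T\sigma_j}\le e^{|a|^2/2}$. So (F1) yields, for every
$r\times r$ matrix $A$,
\[
\E e^{\langle A,G_\rho\rangle}\le\prod_ie^{|A^T\sigma_i|^2/n}\le e^{\|A\|^2}.
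\]
Let $\Gamma$ be an independent standard Gaussian $r\times r$ matrix. Then
\[
\E e^{8D_\rho}\le\E e^{4\theta^2\|G_\rho\|^2}
=\E e^{\sqrt8\,\theta\langle\Gamma,G_\rho\rangle}
\le\E e^{8\theta^2\|\Gamma\|^2},
\]
which is finite because $\theta<1/4$.

For (ii), note that $\rho^2i=i$ with probability $2/n$, and otherwise $\rho^2i$
is uniform on the other vertices. Hence each entry of $G_{\rho^2}$ has mean
$O(n^{-1/2})$. Composing $\rho$ with a transposition changes at most four
values of $\rho^2$, and so changes the entry by $O(n^{-1/2})$. By Azuma's
inequality for permutations, the entries are sub-Gaussian uniformly in $n$.
Now use \eqref{eq:D}.

For (iii), the bounded array $\sigma_i^TA\sigma_j$ has zero row and column
sums, and its mean square tends to $\|A\|^2$. The combinatorial central limit
theorem \cite{Hoeffding51} shows that $G_\rho\to\Gamma$ in law. The empirical
law of $(\sigma_i,\sigma_{\rho i})$ tends in probability to the uniform law on
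$\{\pm1\}^{2r}$, so $\sum_eu_e^2u_{\rho e}^2\to\theta^4r^2/2$ in probability.
Consequently
\[
\log P_\rho=D_\rho-\frac12\sum_eu_e^2u_{\rho e}^2+O(1/n)
\ \longrightarrow\
\frac{\theta^2}{2}(\|\Gamma\|^2-r^2)-\frac{\theta^4r^2}{4}
\]
in law. The exponential of the limit has mean
$(1-\theta^2)^{-r^2/2}e^{-\theta^2r^2/2-\theta^4r^2/4}=\Sigma$. Uniform
integrability follows from $P_\rho\le e^{D_\rho}$ and (i).
\qed

\begin{lemma}\label{lem:L}
We have $\E L^2\to\Sigma$. For every $\eta>0$,
\[
\limsup_n\P\bigl(|L-\psi(T)|>\eta\bigr)\le(\Sigma-e^{\lambda^2})/\eta^2 .
\]
\end{lemma}

\proof
Averaging over $x$ gives $\E L^2=\E P_\rho\to\Sigma$. The cube of the Gram
matrix $(\sigma_i^T\sigma_j)$ has trace $r(n')^3$, and triples with a repeated
vertex contribute $O(n^2)$ to this trace. Hence $T(u)\to\lambda$.

Let $x'$ have independent signs with means $u_e$, and let $Z$ be standard
normal. We can couple $x_e'$ to $x_e$ so that they differ with probability
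$|u_e|/2$. Lemma~\ref{lem:couple} then shows that $T(x')\to Z+\lambda$ in law.
Put $\psi_H=\min(\psi,H)$. As $T$ is invariant under $\cG$, we have
$\E[L\psi_H(T)]=\E\psi_H(T(x'))$. Therefore
\[
\E\bigl(L-\psi_H(T)\bigr)^2\to\Sigma-2\E\psi_H(Z+\lambda)+\E\psi_H(Z)^2 .
\]
As $H\to\infty$, both expectations on the right tend to $e^{\lambda^2}$.
Markov's inequality and tightness of $T$ complete the proof.
\qed

\begin{lemma}\label{lem:close}
There is a constant $K=K(r,\theta)$ with the following property. For each fixed
$t$, the expected number of pairs $\gamma\ne\gamma'$ in $\cA_t$ that agree on
more than $Kn/\log n$ vertices is $o(1)$.
\end{lemma}

\proof
Put $p_\rho=\E[e^{\ell_{\id}}\one\{\ell_\rho>-\infty\}]$. The expected number
is at most
\begin{equation}\label{eq:close}
n!\,e^{-\tau-t}\sum_\rho p_\rho=O(\sqrt n)\sum_\rho p_\rho,
\end{equation}
where $\rho\ne\id$ runs over the permutations with more than $Kn/\log n$ fixed
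points.

Given $S$, weight the law of $(h,x)$ by the density $e^{\ell_{\id}}$. Then
$x=h$ on $S$. The coordinates of $x$ are independent and take each value with
probability at most some $z=\frac12+O(n^{-1/2})$. The event $\ell_\rho>-\infty$
requires $x_e=x_{\rho e}$ whenever $\rho e\in S$. Deleting one equation from
each of the $\nu$ cycles in $S$ leaves a forest of $M-\nu$ equations. Hence
$p_\rho\le\E z^{M-\nu}$.

Suppose that $\rho$ moves $j\ge2$ vertices and $d'$ pairs, and put $a=1-j/n$.
It fixes at most $\binom{n-j}2+j/2$ pairs, so
\[
d'\ge\frac{j(2n-j-2)}{2},\qquad \frac{d'}{d}\ge1-a^2-\frac{2j}{n^2}.
\]
Let $\mu$ be the number of moved pairs in $S$, and let $\nu'$ count the cycles
of length at least two in $S$. Then $M-\nu=\mu-\nu'$. Given $\mu$, these pairs
form a uniform subset of the $d'$ moved pairs. The argument for
\eqref{eq:cycles} gives
\[
\E[z^{-\nu'}\mid\mu]\le\E[2^{\nu'}\mid\mu]\le e^{\mu^2/(2d')}.
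\]
Also $\P(\mu>d'/\sqrt n)\le(e\kappa\sqrt n)^{d'/\sqrt n}\le n^{-2j}$. Thus
$p_\rho\le\E\bar z^{\mu}+n^{-2j}$, where $\bar z=ze^{1/(2\sqrt n)}$. Comparison
with sampling with replacement \cite[Thm.~4]{Hoeffding63} yields
\[
\E\bar z^{\mu}\le\Bigl(1-(1-\bar z)\frac{d'}{d}\Bigr)^M
\le\Bigl(\frac{1+a^2}{2}+O(jn^{-3/2})\Bigr)^M
\le e^{j}\Bigl(\frac{1+a^2}{2}\Bigr)^M .
\]

The function $g(a)=\frac{\log2}{3}(2a+a^2)-\log(1+a^2)$ vanishes at $0$ and
$1$. Its derivative is convex on $[0,1]$ with $g'(0)>0>g'(1)$. So $g\ge0$ on
$[0,1]$, that is,
\[
\frac{1+a^2}{2}\le2^{-(1-a)(1+a/3)} .
\]
Since $2^{M/n}=\Theta(n)$, we obtain $p_\rho\le(C_1n^{-1-a/3})^j$ for a
constant $C_1$.

At most $n^j$ permutations move $j$ vertices. Together they contribute at most
$(C_1n^{-a/3})^j$ to $\sum p_\rho$. The terms with $2\le j\le n/10$ sum to
$O(n^{-3/5})$. Choose $K\ge1$ with $C_1e^{-K/3}\le1/2$. As $a>K/\log n$, every
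other term is at most $2^{-j}$. Hence \eqref{eq:close} is $O(n^{-1/10})$.
\qed

\medskip
Call $\rho$ \emph{far} if it has at most $Kn/\log n$ fixed points. A uniform
$\rho$ is far whp.

\begin{lemma}\label{lem:far}
Let $\rho$ be uniform and independent of $(S,h)$. Put
\[
R=\E_h\prod_e(1+v_ev_{\rho e}),\qquad R'=\E_h\prod_e(1+v_eu_{\rho e}).
\]
Then $R/P_\rho$ and $R'/P_\rho$ tend to $1$ in probability, and
$\E[R^2\one_{\far}]=O(1)$.
\end{lemma}

\proof
For a uniform sign $h_e$ we have
$\E(1+\alpha h_e)(1+h_e\beta)=1+\alpha\beta$. Averaging over $h_e$ therefore
removes $e$ from its cycle. A cycle contained in $S$ ends up as the factor
$1+h_e^2=2$. Hence
\[
R=2^\nu\prod_{e\notin S}(1+u_eu_{\tilde\rho e}),\qquad
R'=\prod_{e\notin S}(1+u_eu_{\rho e}),
\]
where $\tilde\rho e$ is the first of $\rho e,\rho^2e,\dots$ outside $S$.

Let $n_1,n_2$ count the fixed points and the $2$-cycles of $\rho$ on the
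vertices. Since $\P(n_i\ge j)\le1/j!$, each exponential moment of $n_1+n_2$ is
bounded. The permutation $\rho$ fixes at most $n_1^2+n_2$ pairs, and $\rho^2$
fixes at most $n(n_1+2n_2+1)$ pairs. So
\[
\sum_C\kappa^{|C|}\le\kappa(n_1^2+n_2)+\kappa^2n(n_1+2n_2+1)+\kappa^3d .
\]
The right side tends to zero in probability. It is $O(1+n_1+n_2)$ if $\rho$ is
far, because then $\kappa n_1\le3K$. By \eqref{eq:cycles}, $\nu=0$ whp and
$\E[16^\nu\one_{\far}]=O(1)$.

Next let $\tilde D=\sum_{e\notin S}u_eu_{\tilde\rho e}$. Given $\rho$, the
contribution of $e$ has mean
\[
(1-2\kappa)u_eu_{\rho e}+\kappa u_eu_{\rho^2e}+O(\kappa^2/n),
\]
and this is also true on cycles of length one or two. Thus
\[
\E[\tilde D\mid\rho]=(1-2\kappa)D_\rho+\kappa D_{\rho^2}+o(1).
\]
Exchanging one element of $S$ changes $\tilde D$ by $O(1/n)$. By Azuma's
inequality, $\tilde D$ is conditionally sub-Gaussian about this mean, with
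variance parameter $O(M/n^2)=o(1)$. Lemma~\ref{lem:gram}(i),(ii) and the
Cauchy--Schwarz inequality now give $\tilde D-D_\rho\to0$ in probability and
$\E e^{4\tilde D}=O(1)$. As $R\le2^\nu e^{\tilde D}$, another use of
Cauchy--Schwarz proves $\E[R^2\one_{\far}]=O(1)$.

The products in $R$ and $P_\rho$ differ in $O(M)$ factors, each equal to
$1+O(1/n)$. Therefore
\[
\log(R/P_\rho)=\nu\log2+\tilde D-D_\rho+O(M/n^2)\to0
\]
in probability. Likewise
$\log(P_\rho/R')=\sum_{e\in S}u_eu_{\rho e}+o(1)$. Given $\rho$, this sum has
mean $\kappa D_\rho$ and variance $O(M/n^2)$, so it tends to zero in
probability.
\qed

\begin{lemma}\label{lem:count}
For each fixed $t$, we have $\limsup_n\E(Y_t-e^{-t}L)^2\le e^{-t}$.
\end{lemma}

\proof
Write $\phi_\gamma=\phi(\ell_\gamma-\tau-t)$. We use the identity
\begin{equation}\label{eq:tilt}
n!\,\one\{\gamma\in\cA_t\}=e^{-t}\sqrt{2\pi V}\,e^{\ell_\gamma}\phi_\gamma .
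\end{equation}
In each step below we condition on $(S,h,\rho)$ and reweight the law of $x$ by
a product. The coordinates stay independent. Those subject to a sign constraint
become deterministic, and the others have means $O(n^{-1/2})$. By
\eqref{eq:affine} and $M/n=O(\log n)$, the variance of $\ell_{\id}$ is then
$V+O(\log n)$, and its summands fluctuate by $O(n^{-1/2})$.

\emph{First moment.} Under the weight $e^{\ell_{\id}}$, the mean of $x_e$ is
$u_e$ for $e\notin S$. The mean of $\ell_{\id}$ is
\[
M\log2+V/2+O(\log n)=\tau+O(\log n).
\]
So \eqref{eq:tilt} and Lemma~\ref{lem:local} give $\E Y_t\to e^{-t}$.

\emph{Mixed moment.} As $L$ is invariant,
$\E[Y_tL]=n!\,\E[\one\{\id\in\cA_t\}L]$. Expand $L$ as an average over $\rho$
and use the weight $e^{\ell_{\id}}\prod_e(1+u_{\rho e}x_e)$. Its total mass is
$\prod_e(1+v_eu_{\rho e})$. After normalization, $x_e$ has mean
$(u_e+u_{\rho e})/(1+u_eu_{\rho e})$ for $e\notin S$. Hence $\ell_{\id}$ has
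mean $\tau+D_\rho+O(\log n)$. Lemma~\ref{lem:local} gives
\[
\E[Y_tL]\ge(e^{-t}-o(1))\,\E\bigl[R'\one\{|D_\rho|\le n^{1/4}\}\bigr].
\]
By Lemmas~\ref{lem:gram} and \ref{lem:far} and Fatou's lemma,
$\E[Y_tL]\ge e^{-t}\Sigma-o(1)$.

\emph{Second moment.} Use the weight $e^{\ell_{\id}+\ell_\rho}$, of total mass
$\prod_e(1+v_ev_{\rho e})$. If the mass is positive, then after normalization
$(\ell_{\id},\ell_\rho)$ has covariance matrix
\[
\begin{pmatrix}V&D_\rho\\ D_\rho&V\end{pmatrix}+O(\log n).
\]
By Lemma~\ref{lem:local}, the mean of $2\pi V\phi_{\id}\phi_\rho$ is at most
$1+o(1)$ when $|D_\rho|\le n^{1/4}$. It is always at most $2\pi V$.
Lemma~\ref{lem:close} covers the $\rho\ne\id$ that are not far. Hence
\begin{align*}
e^{2t}\,\E[Y_t(Y_t-1)]\le{}&(1+o(1))\,\E[R\one_{\far}]\\
&+2\pi V\,\E\bigl[R\one_{\far}\one\{|D_\rho|>n^{1/4}\}\bigr]+o(1).
\end{align*}
The first term tends to $\Sigma$ by Lemmas~\ref{lem:gram}(iii) and
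\ref{lem:far}. The second is $O(ne^{-4n^{1/4}})$ by Cauchy--Schwarz and
Lemma~\ref{lem:gram}(i).

Expand the square and insert these three estimates and $\E L^2\to\Sigma$. The
terms containing $\Sigma$ cancel, which leaves $e^{-t}$.
\qed

\medskip
The last lemma is an anti-concentration bound in the spirit of the
Littlewood--Offord theorem for polytopes in \cite{OST}.

\begin{lemma}\label{lem:margin}
Let $w=w_n$ have at most $e^B$ distinct copies under $\cG$, where $B=B_n\ge1$.
Let $J=J_n$ be integers with $J/B\to\infty$. Then there is
$\delta=\delta_n\ge0$ with the following properties. At most $J$ entries are
\emph{heavy}, meaning $|w_e|>\delta$. The vector $\bar w$ obtained by setting
them to zero has $|\bar w|^2\le J\delta^2$. Moreover,
\[
\sup_y\P\bigl(y\le F_w(x)<y+\delta\bigr)\to0 .
\]
\end{lemma}

\proof
If $w$ has at most $J$ non-zero entries, take $\delta=0$. Otherwise choose
$\delta>0$ with $\sum_e\min(1,w_e^2/\delta^2)=J$. This gives the first two
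properties. Rescale so that $\delta=1$.

By Hoeffding's inequality and a union bound, whp the following holds for every
copy of $w$. First, $|\bar w^Tx|\le J^{3/4}B^{1/4}=o(J)$. Second, if there are
at least $J/2$ heavy entries, then at least $J/8$ of them have $w_ex_e<0$. Fix
such an $x$ and a copy that attains $F_w(x)$. Let $x'$ arise by flipping each
sign independently with probability $1/J$. The increment
$\Delta=\bar w^T(x'-x)$ has mean $o(1)$, variance at most $4$, and bounded
fourth moment. It is independent of the flips at heavy entries.

If fewer than $J/2$ entries are heavy, then $|\bar w|^2\ge J/2$ and the
variance of $\Delta$ is at least $1$. By the fourth moment bound, $\Delta$
exceeds a positive constant with probability bounded away from zero. With
probability at least $1/4$, no heavy entry is flipped.

If at least $J/2$ entries are heavy, then with probability bounded away from
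zero exactly two heavy entries are flipped and both have $w_ex_e<0$. This gains
more than $4$. By Chebyshev's inequality, $\Delta\ge-3$ with probability at
least $1/2$.

In both cases $\P(F_w(x')\ge F_w(x)+c\mid x)\ge c$ for an absolute constant
$c>0$. Applying (F3) to $\{F_w<y+c\}$ gives
\[
c\,\P\bigl(y\le F_w(x)<y+c\bigr)\le O(\sqrt{B/J})+o(1),
\]
uniformly in $y$. Cover $[y,y+1)$ by $\lceil1/c\rceil$ such intervals.
\qed

\section*{Proof of Theorem 1}

Fix $0<\varepsilon<1/2$. For all large $n$ we find $w$ and $b$ with
\begin{equation}\label{eq:goal}
\P\bigl(|F_w(x)+b-T(x)|>2\varepsilon\bigr)\le4\varepsilon .
\end{equation}

\emph{Parameters.} Let $\cT$ be the set of multiples of $\varepsilon$ of
absolute value at most $1+1/\varepsilon$, and put $\eta=\varepsilon/|\cT|$.
Choose $\lambda$ with $e^{-\lambda\varepsilon}\le\eta$. For a large integer $r$
put $\theta=(\sqrt6\lambda/r)^{1/3}$. Then
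$\log\Sigma=\lambda^2(1+O(\theta^2))$ with an absolute implied constant, so
$\Sigma\to e^{\lambda^2}$ as $r\to\infty$. For an integer $q\ge1$ define
\[
t(s)=\log\psi(s)-q\log2,\qquad \mu_s=2^{-q}Y_{t(s)} .
\]
Lemma~\ref{lem:count} gives
$\limsup_n\E(\mu_s-L/\psi(s))^2\le2^{-q}/\psi(s)$. Together with
Lemma~\ref{lem:L}, this lets us fix $r$ and $q$ so that, for all large $n$,
\begin{equation}\label{eq:mu}
\P\bigl(|\mu_s-e^{\lambda(T-s)}|>\eta\bigr)\le\eta\qquad(s\in\cT).
\end{equation}

\emph{Thinning.} Draw $q$ more pairs $e_1,\dots,e_q$ and signs
$g_1,\dots,g_q$, all uniformly and independently. Say that $\gamma$
\emph{passes} if $x_{\gamma^{-1}e_i}=g_i$ for every $i$. Let $N_s$ be the
number of elements of $\cA_{t(s)}$ that pass. Given $(x,S,h)$, its mean is
$\mu_s$.

For far $\rho$, the number of pairs with $x_e=x_{\rho e}$ has mean $d/2+o(d)$.
Changing one sign changes this number by at most two. So it exceeds its mean by
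$n^{7/4}$ with probability $e^{-\Omega(n^{3/2})}$, and we can take a union
bound over all far $\rho$. By Lemma~\ref{lem:close}, whp any two distinct
elements $\gamma,\gamma'$ of $\cA_{t(s)}$ then satisfy
$x_{\gamma^{-1}e}=x_{\gamma'^{-1}e}$ for at most $d/2+o(d)$ pairs $e$. On this
event they both pass with conditional probability at most $(1+o(1))4^{-q}$, and
the conditional variance of $N_s$ is at most $\mu_s+o(1)\mu_s^2$. Markov's and
Chebyshev's inequalities give, on the same event,
\[
\P(N_s>0\mid x,S,h)\le\mu_s,\qquad
\P(N_s=0\mid x,S,h)\le1/\mu_s+o(1).
\]
Outside the exceptional event in \eqref{eq:mu}, we have $\mu_s\le2\eta$ if
$T\le s-\varepsilon$, and $\mu_s\ge1/(2\eta)$ if $T\ge s+\varepsilon$. Hence,
with probability at least $1-3\varepsilon-o(1)$, all $s\in\cT$ satisfy
\begin{equation}\label{eq:grid}
T\le s-\varepsilon\ \Longrightarrow\ N_s=0,\qquad
T\ge s+\varepsilon\ \Longrightarrow\ N_s>0 .
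\end{equation}

Let $\ell^*$ be the maximum of $\ell_\gamma$ over all $\gamma$ that pass, with
$\max\emptyset=-\infty$. Put $\hat T=(\ell^*-\tau-t(0))/\lambda$. Since
$t(s)=t(0)+\lambda s$, we have $N_s>0$ exactly when $\hat T\ge s$. So
\eqref{eq:grid} and $|T|\le1/\varepsilon$ imply $|\hat T-T|\le2\varepsilon$.
As $\E T^2=1$, this has probability at least
$1-3\varepsilon-\varepsilon^2-o(1)\ge1-4\varepsilon$.

\emph{The weight graph.} Extend $h$ by zero outside $S$. Choose
$\Lambda>\sum_e|\artanh u_e|$ and set
\[
\lambda w_e=\Lambda\Bigl(h_e+\sum_{i:\,e_i=e}g_i\Bigr)
+\one\{e\notin S\}\artanh u_e .
\]
Consider $\lambda\sum_ew_{\gamma e}x_e$. The part containing $\Lambda$ equals
$\Lambda(M+q)$ if $\gamma$ passes and $\ell_\gamma>-\infty$. Otherwise it is
smaller by at least $2\Lambda$, which the other part cannot make up. Thus,
whenever $\ell^*>-\infty$, equation \eqref{eq:affine} gives
\[
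\lambda F_w(x)=\ell^*+\Lambda(M+q)-M\log2
-\frac12\sum_{e\notin S}\log(1-u_e^2).
\]
In this case $F_w(x)+b=\hat T$ for a number $b$ that does not depend on $x$.
So \eqref{eq:goal} holds on average over $S,h,e_i,g_i$, and therefore for some
choice of them.

Letting $\varepsilon$ tend to zero slowly with $n$ proves the first limit. The
second follows because $F_{-w}(x)=F_w(-x)$, $T(-x)=-T(x)$, and $-x$ is uniform.
The two models are asymptotic class-duals because the limit law of $T$ has no
atom at $s$.
\qed

\section*{Proof of Theorem 2}

(a) Write the positive class as $A=\{F_w\ge y\}$. We may assume $k\ge1$. The
vector $w$ has at most $n^k$ copies. Apply Lemma~\ref{lem:margin} with
$B=k\log n$ and with $J$ such that $J/B\to\infty$ and $J=o(n/\sqrt{\log n})$.
We construct a perturbation that lowers $T$ and rarely leaves $A$.

Let $U$ consist of the first $\lfloor n/2\rfloor$ vertices. For
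$e=\{i,j\}\subseteq U$ put
\[
\beta_e=\sum_{l\notin U}x_{il}x_{jl},\qquad p_e=|\beta_e|\,n^{-3/2},
\]
and put $\beta_e=p_e=0$ for all other pairs. Obtain $x'$ from $x$ by
overwriting each $x_e$ with $-\sgn\beta_e$, independently with probability
$p_e$. The variables $\beta_e$ are pairwise independent sums of independent
signs. By Hoeffding's and Chebyshev's inequalities, whp
\begin{equation}\label{eq:good}
\max_ep_e\le p:=\frac{2\sqrt{\log n}}{n},\qquad
\sum_e\beta_e^2=\Bigl(\frac1{16}+o(1)\Bigr)n^3 .
\end{equation}
Note that $pJ\to0$.

Condition on the signs of all pairs not contained in $U$, and assume
\eqref{eq:good}. Inside $U$ the signs $x_e'$ are independent with means
$m_e=-\beta_en^{-3/2}$. Their density with respect to the uniform law has
second moment $\prod_e(1+m_e^2)\le2$. Hence, for any sets $N_n$,
\begin{equation}\label{eq:contig}
\P(x\in N_n)\to0\quad\Longrightarrow\quad\P(x'\in N_n)\to0 .
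\end{equation}
The triangles with exactly two vertices in $U$ change $T$ by
$\binom n3^{-1/2}\sum_e\beta_e(x_e'-x_e)$. This has conditional mean
$-\sqrt6/16+o(1)$ and variance $O(p)$. The contribution of the triangles inside
$U$ tends to zero in probability, by Lemma~\ref{lem:couple} and
$n^{3/2}p^3\to0$. Therefore
\begin{equation}\label{eq:shift}
T(x')-T(x)\to-\sqrt6/16<-1/10\quad\text{in probability.}
\end{equation}

Now consider a copy of $w$. We have
\[
\E[\bar w^T(x'-x)\mid x]
=-n^{-3/2}\sum_e\bar w_e\beta_e-\sum_e\bar w_ep_ex_e .
\]
The sum $\sum_e\bar w_e\beta_e$ consists of independent centered quadratic
forms in random signs, one for each $l\notin U$. By hypercontractivity, each
has sub-exponential norm $O(|\bar w|)$. Bernstein's inequality bounds the
absolute value of the sum by $n|\bar w|$, except with probability
$e^{-\Omega(n)}$. Given \eqref{eq:good}, Hoeffding's inequality gives
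$|\sum_e\bar w_ep_ex_e|\le p\sqrt J|\bar w|$, except with probability
$2e^{-J/2}$. So whp both bounds hold for all copies, including one that attains
$F_w(x)$.

For that copy, given $x$, the increment $\bar w^T(x'-x)$ has mean at most
$\delta(\sqrt{J/n}+pJ)$ in absolute value and variance at most $4pJ\delta^2$.
A heavy entry is overwritten with probability at most $pJ$. Thus
$F_w(x')\ge F_w(x)-\delta$ whp, and Lemma~\ref{lem:margin} gives
\begin{equation}\label{eq:stay}
\P(x\in A,\ x'\notin A)\to0 .
\end{equation}

Suppose that the symmetric difference of $A$ and $\{T\ge s\}$ has probability
tending to zero along a subsequence. By \eqref{eq:contig}, whp neither $x$ nor
$x'$ lies in it. The event $s\le T(x)\le s+1/10$ has positive limiting
probability, and on it $T(x')<s$ whp by \eqref{eq:shift}. This contradicts
\eqref{eq:stay}.

\medskip
(b) Let $A$ be the positive class of $f_n$, and let $A'=\{F_w\ge y\}$ be that
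of $f_n'$. Apply Lemma~\ref{lem:margin} to $w$ with $B=n\log n$ and with $J$
such that $J/B\to\infty$ and $J=o(n^2/k^4)$.

Let $x,x'$ be independent and uniform. Choose an optimal alignment for $f_n$ at
$x$ uniformly at random. Let $I$ be the set of pairs spanned by the vertices
that it matches to the $k$ vertices of the weight graph. If $x\in A$, then $x$
forces $A$ on $I$. By symmetry, each pair belongs to $I$ with probability at
most $k^2/n^2$.

Take a copy of $w$ that attains $F_w(x')$. It is independent of $I$. So $I$
contains one of its heavy entries with probability at most $Jk^2/n^2=o(1)$, and
\[
\E\sum_{e\in I}|\bar w_e|\le\frac{k^2}{n^2}\sqrt{dJ}\,\delta=o(1)\,\delta .
\]
Hence, whp, no change of $x'$ on $I$ lowers $F_w$ by more than $\delta$. By
Lemma~\ref{lem:margin}, the probability that $x'$ lies in $A'$ but does not
force $A'$ on $\cE\setminus I$ is $o(1)$. So $x$ and $x'$ force $A$ and $A'$ on
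disjoint sets with probability at least $\P(A)\P(A')-o(1)$. The inequality now
follows from (F4). For asymptotic class-duals its left side tends to zero and
$\P(A')=1-\P(A)+o(1)$, which gives $\P(A)(1-\P(A))\to0$.
\qed

\end{document}
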